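# The Price of Decoherence: Exact Lower Bounds for Girsanov Regularizers via Complex Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Girsanov regularizers for open quantum control penalize the KL divergence between the measurement record and white noise. Their zero sets are known, but training ends at a positive value, and it has been unclear what such a value says about the state. We answer this exactly. Over all Lindblad operators, open-loop controls and durations that turn a pure state into a state with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the least possible heterodyne penalty is $\mathbb E[X\log X]$, where $X=\lambda_1+\sum_{i\ge2}\lambda_i\tau_i$ and the $\tau_i$ are independent unit exponentials. The bound involves no rate, no control amplitude and no dimension, and the emission of at most one photon attains it. We also prove that the record KL is a plurisubharmonic function of the unravelling. It follows that the homodyne penalties, averaged over one common local-oscillator phase, dominate the heterodyne ones and have the same exact minimum. At a fixed phase no such bound exists: a three-level system with one decay channel can dephase completely while its penalty tends to zero. The consequences include certificates for state preparation and gates, a sharp bound for detecting decoherence from a single record, and a refinement of Lieb's inequality for the Wehrl entropy.

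## 1 Introduction

Numerical pulse design is a basic tool of quantum technology, and decoherence limits what it can achieve. A system loses coherence by becoming entangled with its environment. When that environment is a monitored field, it also leaves a classical record, and one can try to protect the system by keeping the record featureless.

Moody, Mensch, Cheng, Bolhuis and Welling [1] turned this idea into the QMaxCal method. They penalize the KL divergence from the law of the record to Brownian motion, either without drift ($\mathrm{KL_W}$) or with the best constant drift ($R_{\rm DV}$). They prove that a penalty of exactly zero implies a decoherence-free evolution. This holds for dephasing and decay channels under homodyne detection, and for all channels under heterodyne detection.

The method relies on a stronger statement: a record that is *nearly* white should imply a state that is *nearly* pure. There are reasons to doubt this. The record reveals the modulus of the emitted wave function and discards its phase. The field has infinitely many modes, so compactness gives nothing. Moreover, an optimizer is free to use fast controls that hide the emission from the detector.

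We determine exactly how much decoherence can be hidden in this way. We make the following contributions:

1. We find the **exact minimum of both regularizers for every final state**, over all noise models and controls, and we identify the minimizers of the heterodyne Wiener KL (Theorem 1).
2. We prove that **the record KL is plurisubharmonic in the unravelling** (Theorem 2). This extends the bound from heterodyne detection to homodyne detection with an averaged local-oscillator (LO) phase. The bound fails at a fixed phase (Proposition 5).
3. We derive **certificates** for the purity of a state, the probability of a quantum jump and the fidelity of a gate (Corollary 4), together with sharp bounds in Rényi divergence and total variation (Theorem 3).

## 2 Related Work

**Record divergences in quantum control.** The regularizers and their zero sets are due to [1], which lists the dependence on the LO phase among its limitations. Bugu and Ozaydin [2] bound the progress of resetting one monitored qubit in terms of a record divergence and the control effort. Our bounds hold for arbitrary systems and do not involve the control effort. We use the parametrization of diffusive unravellings by Wiseman and Diósi [3].

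**Gaussian measurements and phase retrieval.** Sabapathy and Winter [4] construct nearly orthogonal multimode states that Gaussian measurements can hardly distinguish, so hiding is a real phenomenon. In the other direction, Bertolini et al. [5] prove that an entire function of nearly constant modulus is nearly constant in Gaussian $L^2$. That theorem concerns pure field states, and its constant is allowed to depend on the number of modes. A decohering system emits a mixed state into infinitely many modes.

**Gaussian comparison inequalities.** Our main external tool is Klartag's decomposition of the complex Gaussian measure [6], which rests on Eldan's stochastic localization [7]. It was developed to estimate the measure of neighborhoods of analytic sets.

The closest inequalities to ours are those of Galatan [8], who compares the moments of a vector in one homogeneous Wiener chaos with those of a Gaussian vector. In our setting this covers fields with a definite photon number. The real comparison fails when orders are mixed [8, Remark 2.1], whereas a quantum trajectory mixes all orders and has a vacuum component. Two of our steps have antecedents there. The classical device of projecting onto a random Gaussian direction is used in [8, Theorem 5.1]. The proof of our Theorem 2 was suggested by [8, Lemma 2.2], where real Gaussian inputs are deformed into complex ones and a square appears. The fourth-moment argument in our equality case is in the spirit of Nualart and Peccati [9].

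## 3 Background

### 3.1 Open quantum systems and diffusive unravellings

A *model* consists of Lindblad operators $L_1,\dots,L_K$ on $\mathbb C^N$ with $N\ge2$, a bounded measurable deterministic Hamiltonian $H(t)$, a unit initial vector $\psi_0$ and a duration $T$. We write $\rho_t$ for the solution of the Lindblad equation, and put $G(t)=-iH(t)-\frac12\sum_kL_k^\dagger L_k$.

A diffusive unravelling is given by a complex matrix $B$ with $K$ rows and $BB^\dagger=\mathbb 1$. One monitors the channels $M_j=\sum_kB_{kj}L_k$ and obtains real records
$$dI_j=\alpha_j\,dt+dW_j,\qquad \alpha_j=\langle M_j+M_j^\dagger\rangle .$$
Let $P_\theta$ be the law of the records, $P_W$ the Wiener measure, and $P_c$ the law of Brownian motion with constant drift $c$. Under $P_W$, the process $Z=BI$ satisfies
$$dZ\,dZ^\dagger=\mathbb 1\,dt,\qquad dZ\,dZ^{\mathsf T}=u\,dt,\qquad u=BB^{\mathsf T}.$$
Every complex symmetric $u$ with $\|u\|\le1$ occurs [3]. Homodyne detection at LO phases $\phi_k$ has $u=\mathrm{diag}(e^{-2i\phi_k})$. Heterodyne detection has $Z_k=(I_{k,1}-iI_{k,2})/\sqrt2$ and $u=0$.

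We use the linear stochastic Schrödinger equation (SSE)
$$d\Psi_t=G(t)\Psi_t\,dt+\sum_kL_k\Psi_t\,dZ_k,\qquad\Psi_0=\psi_0.\tag{1}$$
It is standard [10, Ch. 2] that the conditional state is $\Psi_t/\|\Psi_t\|$ and that
$$\frac{dP_\theta}{dP_W}=\|\Psi_T\|^2,\qquad \rho_T=\mathbb E_{P_W}\big[\Psi_T\Psi_T^\dagger\big].\tag{2}$$

Put $h(x)=x\log x$ and $m_k=T^{-1}\int_0^T\mathrm{tr}(L_k\rho_t)\,dt$. The regularizers of [1] are
$$\begin{aligned}
\mathrm{KL_W}(u)&=D_{\rm KL}[P_\theta\|P_W]=\mathbb E_{P_W}\,h(\|\Psi_T\|^2),\\
R_{\rm DV}(u)&=\min_cD_{\rm KL}[P_\theta\|P_c]=\mathrm{KL_W}(u)-T\big(|m|^2+\mathrm{Re}\,m^{\mathsf T}um\big).
\end{aligned}\tag{3}$$
The last equality is the identity $\mathrm{KL_W}=R_{\rm DV}+\frac T2\sum_j\bar\alpha_j^2$ of [1], with mean drift $\bar\alpha=2\,\mathrm{Re}\,B^{\mathsf T}m$.

A superscript "het" denotes the value at $u=0$. A bar denotes the average over one LO phase common to all channels, for example
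$$\overline{\mathrm{KL}}_{\rm W}=\frac1{2\pi}\int_0^{2\pi}\mathrm{KL_W}(e^{-2i\phi}\mathbb 1)\,d\phi .$$

### 3.2 Klartag's decomposition

Let $\gamma_n$ be the Gaussian measure on $\mathbb C^n$ with density $\pi^{-n}e^{-|z|^2}$. After rescaling, [6, Theorem 3.3] contains the following statement.

**Klartag's theorem.** *Let $1\le r\le n$. Let $g:\mathbb C^n\to\mathbb C^r$ be holomorphic with $g(0)=0$, and suppose that $0$ is a regular value of $g$. Then there is a random probability measure $\nu$ on $\mathbb C^n$ with two properties:*

- *$\mathbb E\int q\,d\nu=\int q\,d\gamma_n$ for every $q\in L^1(\gamma_n)$.*
- *Almost surely, $\nu$ is the law of $a+Qw$ with $w\sim\gamma_r$, for some $n\times r$ matrix $Q$ and some point $a$ with $g(a)=0$.*

## 4 Methods

### 4.1 The least penalty compatible with a given state

Let $\rho$ be a density matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. With independent exponential variables $\tau_i$ of mean one, define $X_\rho=\lambda_1+\sum_{i\ge2}\lambda_i\tau_i$ and
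$$\boxed{\,J(\rho)=\mathbb E\big[X_\rho\log X_\rho\big]=\int_0^\infty\Big(\frac{e^{-s\lambda_1}}{\prod_{i\ge2}(1+s\lambda_i)}-e^{-s}\Big)\frac{ds}{s^2}.\,}\tag{4}$$
The two expressions agree because $h(x)=\int_0^\infty[e^{-sx}-1+x(1-e^{-s})]\,s^{-2}ds$. The following theorem identifies $J(\rho)$ as the least penalty at which $\rho$ can be reached.

**Theorem 1 (Exact minimum).** *Let $R$ be any one of $\mathrm{KL_W^{het}}$, $R_{\rm DV}^{\rm het}$, $\overline{\mathrm{KL}}_{\rm W}$ and $\overline R_{\rm DV}$.*

*(a) Lower bound. For every model and every $t\le T$,*
$$R\ \ge\ R_{\rm DV}^{\rm het}\ \ge\ J(\rho_t).$$

*(b) Attainment. For every density matrix $\rho$ and every $T>0$, there is a model with $H=0$ and only decay channels such that $\rho_T=\rho$ and all four penalties equal $J(\rho)$.*

*(c) Equality cases. We have $\mathrm{KL_W^{het}}=J(\rho_T)$ if and only if $\Psi_T=v+\int_0^Tg(t)\,dZ(t)$ for a deterministic vector $v$ and a deterministic matrix function $g$, with $\|v\|^2=\lambda_1$ and $v^\dagger g=0$.*

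In physical terms, part (c) says three things. At most one photon is emitted. An emission leaves the system orthogonal to the state it would otherwise have reached. The probability of no emission is $\lambda_1$.

Part (b) is proved in Section 5.1, and parts (a) and (c) in Appendix D. The mechanism is that, under heterodyne detection, $\Psi_T$ is a holomorphic function of the noise. Klartag's theorem reduces a scalar holomorphic function of any number of variables to functions of one variable, where its modulus is forced to fluctuate. A random projection then recovers the whole spectrum of $\rho_T$.

### 4.2 Dependence on the unravelling

A continuous function is *plurisubharmonic* if its restriction to every complex line is subharmonic.

**Theorem 2 (Plurisubharmonicity).** *For every model, $\mathrm{KL_W}(u)$ and $R_{\rm DV}(u)$ are continuous on $\{u=u^{\mathsf T},\ \|u\|\le1\}$ and plurisubharmonic in its interior. In particular, for every such $u$,*
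$$\frac1{2\pi}\int_0^{2\pi}\mathrm{KL_W}(e^{-2i\phi}u)\,d\phi\ \ge\ \mathrm{KL_W^{het}},\tag{5}$$
*and the same holds for $R_{\rm DV}$.*

The proof is in Appendix B. By (5), Theorem 1(a) remains true when the channels have arbitrary fixed phase offsets.

**Wehrl entropy.** The same proof gives an inequality for any state $\sigma$ of finitely many modes with bounded photon number. Let $S_\phi$ be the joint entropy of the quadratures at a common phase $\phi$, and let $S_{\rm Wehrl}$ be the entropy of the heterodyne outcome. Then
$$S_{\rm Wehrl}(\sigma)-S_{\rm Wehrl}(\mathrm{vac})\ \ge\ \frac1{2\pi}\int_0^{2\pi}\big[S_\phi(\sigma)-S_\phi(\mathrm{vac})\big]\,d\phi.\tag{6}$$
The right side is nonnegative by the entropic uncertainty relation [11] for the phases $\phi$ and $\phi+\pi/2$. Thus (6) refines Lieb's theorem [12] that the left side is nonnegative.

### 4.3 Certificates

The minimizers in Theorem 1 are also extremal for other divergences.

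**Theorem 3 (Other divergences).** *Under heterodyne detection, the following hold for every model and every constant drift $c$. Here $\lambda_i$ are the eigenvalues of $\rho_T$.*

*(a) Rényi divergences. For every order $\beta>0$ with $\beta\ne1$,*
$$D_\beta[P_\theta\|P_c]\ge\frac1{\beta-1}\log\mathbb E X_{\rho_T}^\beta .$$

*(b) Total variation. For $1\le r\le N-1$,*
$$\mathrm{TV}(P_\theta,P_c)\ge\frac{r^re^{-r}}{r!}\,(\lambda_2+\dots+\lambda_{r+1}).$$

*For $c=0$, the model of Theorem 1(b) gives equality in (a). It gives equality in (b) when $r=N-1$ and $\lambda_2=\dots=\lambda_N$.*

To interpret $J$, put $S=\sum_{i\ge2}\lambda_i^2$. Appendix E shows that
$$\frac S3\ \le\ \Big(\frac12-\frac{\lambda_2}3\Big)S\ \le\ J(\rho)\ \le\ \min\Big\{S,\ \frac S2+3S^2\Big\}.\tag{7}$$

**Corollary 4 (Certificates).** *Let $R$ be as in Theorem 1, and let $D$ be $\mathrm{KL_W^{het}}$ or $\overline{\mathrm{KL}}_{\rm W}$.*

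*(a) States. The eigenvalues of $\rho_T$ satisfy $\sum_{i\ge2}\lambda_i^2\le3R$ and $1-\lambda_1\le\sqrt{3(N-1)R}$.*

*(b) Jumps. The probability that photon counters on all channels would click at least once is at most $\sqrt{3ND}$.*

*(c) Gates. Let $D_{\rm av}$ be the mean of $D$ over an orthonormal basis of initial states. Then the channel $\rho_0\mapsto\rho_T$ has entanglement fidelity at least $1-2\sqrt{3ND_{\rm av}}$ with some unitary.*

The number $1-\lambda_1$ is the part of the infidelity that no final unitary can remove. By (7) and Theorem 1(b), the optimal constant in place of $3$ in part (a) tends to $2$ as $R\to0$.

**Choosing a regularizer.** The heterodyne and phase-averaged penalties certify coherence for every noise model. What they control without any dimension factor is the *squared* weight $S$ of the error states. Errors concentrated on a few states are therefore expensive, while errors spread over many orthogonal states are cheap. Spread errors are the ones suppressed by virtual distillation [13]. Indeed, $\rho_T^2/\mathrm{tr}\rho_T^2$ has infidelity $S/(\lambda_1^2+S)\le3R/\lambda_1^2$ with the top eigenvector, in every dimension.

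## 5 Examples

### 5.1 Spontaneous decay attains the bound

We prove Theorem 1(b). Write $\rho=\sum_i\lambda_i|i\rangle\langle i|$. If $\lambda_1=1$, start in $|1\rangle$ and take zero noise. Otherwise set
$$\kappa=-T^{-1}\log\lambda_1,\qquad \kappa_i=\frac{\kappa\lambda_i}{1-\lambda_1}\quad(i\ge2).$$
Take $H=0$, $\psi_0=|1\rangle$, and two channels for each $i\ge2$:
$$L_{i,1}=\sqrt{\kappa_i/2}\,|i\rangle\langle1|,\qquad L_{i,2}=e^{-\mathrm i\pi/2}L_{i,1}.$$
For $u=w\mathbb 1$ with $|w|\le1$, the processes $\tilde Z_i=(Z_{i,1}+e^{-\mathrm i\pi/2}Z_{i,2})/\sqrt2$ are independent standard complex Brownian motions. Solving (1) gives
$$\Psi_T=e^{-\kappa T/2}|1\rangle+\sum_{i\ge2}\sqrt{\kappa_i}\int_0^Te^{-\kappa t/2}\,d\tilde Z_i\ |i\rangle .$$
For $i\ge2$, the coefficient of $|i\rangle$ is a circular Gaussian of variance $\lambda_i$. Hence $\rho_T=\rho$, and $\|\Psi_T\|^2$ has the law of $X_\rho$. Since $\rho_t$ is diagonal, $m=0$. By (3), all four penalties equal $J(\rho)$. $\square$

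Under heterodyne detection one channel per level suffices. For a qubit, the minimizer is then uncontrolled amplitude damping from the excited state. At the other extreme, (7) shows that the maximally mixed state can be reached with a penalty below $1/N$. The dimension factor in Corollary 4(a) is therefore unavoidable.

### 5.2 Hidden dephasing at a fixed LO phase

**Proposition 5.** *On $\mathrm{span}\{|0\rangle,|g\rangle,|e\rangle\}$, take*
$$L=|g\rangle\langle e|,\qquad H=\Omega(L+L^\dagger),\qquad\psi_0=\tfrac1{\sqrt2}(|0\rangle+|g\rangle),\qquad T=\Omega^{-3}.$$
*Under homodyne detection at phase $0$, we have $R_{\rm DV}\le\mathrm{KL_W}\le256\,\Omega$. Nevertheless, $\rho_T\to\frac12(|0\rangle\langle0|+|g\rangle\langle g|)$ as $\Omega\to0$.*

The proof is in Appendix F. The weakly driven transition radiates almost entirely into the unmeasured quadrature. This channel satisfies the hypothesis of the zero-set theorem of [1]. So, at a fixed phase, that theorem has no quantitative form that is uniform in the duration.

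## 6 Conclusion

We determined the least value of the Girsanov regularizers at which a given mixed state can be produced. The value depends only on the spectrum of the state. It is the same for heterodyne and phase-averaged homodyne detection, because the record KL is plurisubharmonic in the unravelling. A small value of either penalty is therefore a certificate of coherence, valid for every noise model and every open-loop control.

**Limitations.** (i) The proofs need deterministic controls, since feedback destroys holomorphy in the noise. (ii) Theorem 1 assumes that all channels are monitored with unit efficiency. This is automatic when the penalty is computed in simulation, but not on hardware. (iii) The certificate is one-sided: a large penalty need not imply a mixed state. (iv) We have not tested how phase averaging affects training.

**Future directions.** We do not know whether $X_\rho$ minimizes every $f$-divergence for every spectrum. Lemma 8 proves this when $\lambda_2=\dots=\lambda_N$. Lemmas 8 and 9 do not use the Markov property, so they apply to any pure joint state of a finite system and a fully heterodyned bosonic field. They could serve as a basis for regularizers in non-Markovian environments.

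## A Polynomial approximation of the linear SSE

**Lemma 6.** *Let $\Psi$ solve (1), where $G$ is any bounded measurable deterministic matrix function. Then there are $\mathbb C^N$-valued polynomials $P_n$ in the increments of $Z$ over dyadic partitions of $[0,T]$ with the following properties:*

- *They contain no complex conjugates and do not depend on $u$.*
- *Each monomial contains at most one increment from each cell of the partition.*
- *$\sup_u\|P_n-\Psi_T\|_{L^4(P_W)}\to0$.*

*Proof.* Let $V(t,s)$ be the propagator of $G$. Iterating (1) gives
$$\Psi_T=\sum_{\ell\ge0}\ \sum_{k_1,\dots,k_\ell}\int_{t_1<\dots<t_\ell}V(T,t_\ell)L_{k_\ell}\cdots L_{k_1}V(t_1,0)\psi_0\ dZ_{k_1}(t_1)\cdots dZ_{k_\ell}(t_\ell).$$
By the Itô isometry, the $L^2$ norm of an $\ell$-fold iterated integral equals that of its kernel, for every $u$. The integral lies in the $\ell$-th Wiener chaos of $I$, so its $L^4$ norm is at most $3^{\ell/2}$ times its $L^2$ norm [14, Theorem 5.10].

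The $\ell$-th kernel has norm at most $C^{\ell+1}/\sqrt{\ell!}$. The series therefore converges in $L^4$, uniformly in $u$. Truncate it. Then approximate each remaining kernel in $L^2$ by a step function supported on products of distinct, increasingly ordered cells of a dyadic partition. The resulting integrals are polynomials of the stated form. $\square$

We also use the bound
$$\big|h(\|x\|^2)-h(\|y\|^2)\big|\le C\|x-y\|\,(1+\|x\|^2+\|y\|^2),\tag{8}$$
which follows by estimating the gradient of $x\mapsto h(\|x\|^2)$.

## B Proof of Theorem 2

**Setup.** Let $U$ be a complex symmetric $n\times n$ matrix with $\|U\|\le1$. Let $\mathbb E_U$ denote expectation over a centered Gaussian vector $z\in\mathbb C^n$ with $\mathbb Ezz^\dagger=\mathbb 1$ and $\mathbb Ezz^{\mathsf T}=U$. Write $\partial_i=\partial/\partial z_i$. For a holomorphic polynomial $P:\mathbb C^n\to\mathbb C^N$, define the polynomial
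$$P_U=\exp\Big(-\tfrac12\sum_{i,j}U_{ij}\partial_i\partial_j\Big)P .$$

**Lemma 7.** *The function $U\mapsto\mathbb E_U\,h(\|P_U(z)\|^2)$ is continuous for $\|U\|\le1$ and plurisubharmonic for $\|U\|<1$.*

*Proof.* The Gaussian law and the coefficients of $P_U$ depend continuously on $U$, and each moment is bounded uniformly in $U$. This gives continuity.

*Step 1 (regularization).* Fix $\|U\|<1$, a symmetric matrix $V$ and $\delta>0$. For $w\in\mathbb C$ near $0$, put
$$F(w,z)=\big(P_{U+wV}(z),\,\delta\big)\in\mathbb C^{N+1},\qquad Y=\|F\|^2\ge\delta^2,\qquad k(w)=\mathbb E_{U+wV}\,h(Y).$$
Then $h(Y)$ is smooth in $(w,z)$, and all its derivatives grow at most polynomially in $z$. We show that $k$ is subharmonic.

*Step 2 (differentiation in the covariance).* The derivative of a Gaussian expectation with respect to the covariance is half the expected Hessian. The vector $(z,\bar z)$ has second-moment matrix
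$$\begin{pmatrix}U+wV&\mathbb 1\\ \mathbb 1&\overline{U+wV}\end{pmatrix}.$$
So, for smooth $q(w,z)$ whose derivatives grow at most polynomially,
$$\partial_w\mathbb Eq=\mathbb E\,\mathcal Dq,\qquad\partial_{\bar w}\mathbb Eq=\mathbb E\,\overline{\mathcal D}q,\qquad\mathcal D=\partial_w+\tfrac12\sum_{i,j}V_{ij}\partial_i\partial_j .$$
Here $\overline{\mathcal D}$ is the conjugate operator, which differentiates in $\bar w$ and $\bar z$.

By construction, $F$ is holomorphic in $(w,z)$ and $\mathcal DF=0$. Write $\Phi(F)=h(\|F\|^2)$, with subscripts on $\Phi$ denoting Wirtinger derivatives. The chain rule gives
$$\mathcal D\Phi(F)=\tfrac12\sum_{a,b}A_{ab}\Phi_{ab},\qquad A_{ab}=\sum_{i,j}V_{ij}\,\partial_iF_a\,\partial_jF_b .$$
The symmetric matrix $A$ is also holomorphic in $(w,z)$. Hence $\overline{\mathcal D}$ acts on this expression only through $\bar F$, and $\overline{\mathcal D}\bar F=0$. Therefore
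$$\partial_{\bar w}\partial_wk=\tfrac14\,\mathbb E\sum_{a,b,c,d}A_{ab}\overline{A_{cd}}\,\Phi_{ab\bar c\bar d}.\tag{9}$$

*Step 3 (the integrand is a sum of squares).* We have $\Phi_{ab}=h''(Y)\bar F_a\bar F_b$. The integrand in (9) is invariant under unitary changes of basis, so at a given point we may assume $F=\sqrt Y\,e_1$. Two more derivatives then give
$$\sum_{a,b,c,d} A_{ab}\overline{A_{cd}}\,\Phi_{ab\bar c\bar d}=Y^2h''''(Y)\,|A_{11}|^2+4Yh'''(Y)\sum_b|A_{1b}|^2+2h''(Y)\sum_{a,b}|A_{ab}|^2 .$$
Now $h''=1/Y$, $h'''=-1/Y^2$ and $h''''=2/Y^3$. Since $A$ is symmetric, the right side equals
$$\frac2Y\Big(|A_{11}|^2-2\sum_b|A_{1b}|^2+\sum_{a,b}|A_{ab}|^2\Big)=\frac2Y\sum_{a,b\ge2}|A_{ab}|^2\ \ge0 .$$

Thus the regularized function is plurisubharmonic. By (8), it converges uniformly as $\delta\to0$, and uniform limits preserve plurisubharmonicity. $\square$

**Proof of Theorem 2.** Take a polynomial $P$ from Lemma 6, written in terms of the normalized increments of $Z$. Their law is that of the setup, with $U$ block diagonal and one block $u$ for each cell.

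No monomial of $P$ contains two increments from the same cell. Hence $\sum U_{ij}\partial_i\partial_jP=0$, and $P_U=P$. By Lemma 7, $\mathbb E\,h(\|P\|^2)$ is continuous and plurisubharmonic in $u$. By Lemma 6 and (8), these functions converge uniformly to $\mathrm{KL_W}(u)$.

By (3), $R_{\rm DV}$ differs from $\mathrm{KL_W}$ by the real part of a complex affine function of $u$, so it has the same properties. Finally, $w\mapsto\mathrm{KL_W}(wu)$ is subharmonic on the unit disc and continuous on its closure. The sub-mean-value inequality gives (5), and likewise for $R_{\rm DV}$. $\square$

**Proof of (6).** Let $P$ be the vector-valued Bargmann polynomial of a purification of $\sigma$. Relative to the vacuum, the heterodyne density is $\|P(z)\|^2$, with $z$ the conjugate of the outcome. The homodyne density is $\|P_U(e^{-i\phi}x)\|^2$ with $U=e^{-2i\phi}\mathbb 1$, because this substitution sends $z_j^k$ to $e^{-ik\phi}\mathrm{He}_k(x_j)$. By Lemma 7, the phase average of the homodyne divergence from the vacuum is at least the heterodyne divergence.

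Each divergence is an excess second moment minus an excess entropy. The heterodyne moment term and the phase average of the homodyne moment term both equal the mean photon number. Cancelling them gives (6). $\square$

## C Gaussian comparison for holomorphic maps

**Setup.** Let $z_1,z_2,\dots$ be independent with law $\gamma_1$. Call a random vector *holomorphic* if it is an $L^2$ limit of polynomials in the $z_j$ that contain no conjugates.

For nonnegative integrable random variables, write $Y\succeq X$ if
$$\mathbb EY=\mathbb EX\qquad\text{and}\qquad\mathbb E(Y-t)_+\ge\mathbb E(X-t)_+\quad\text{for all }t\ge0 .$$
This is the convex order. It implies $\mathbb E\varphi(Y)\ge\mathbb E\varphi(X)$ for every continuous convex $\varphi$ on $[0,\infty)$. In particular, if $\mathbb Eh(X)<\infty$, Taylor's formula gives
$$\mathbb Eh(Y)-\mathbb Eh(X)=\int_0^\infty\big[\mathbb E(Y-t)_+-\mathbb E(X-t)_+\big]\frac{dt}t .\tag{10}$$
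So if $Y\succeq X$ and $\mathbb Eh(Y)=\mathbb Eh(X)<\infty$, the two laws coincide. We write $\Gamma_r$ for a sum of $r$ independent unit exponentials.

**Lemma 8.** *Let $F=(F',F'')$ be holomorphic, where $F'$ has $r\ge1$ components and $F''$ may be absent. Let $M=\mathbb E\|F\|^2$ and $0\le s\le\mathbb E\|F'-\mathbb EF'\|^2$. Then*
$$\|F\|^2\ \succeq\ M-s+s\,\Gamma_r/r .$$

*Proof.* The means agree. Fix $t\ge0$.

*Step 1 (reduction).* The required inequality passes to $L^2$ limits in $F$ and to limits in $s$. We may therefore assume that $F$ is a polynomial on $\mathbb C^n$, so that $\mathbb EF'=F'(0)$.

We may also replace $F'(z)$ by $F'(z)+\delta z'$, where $z'\in\mathbb C^r$ consists of new Gaussian variables, and let $\delta\to0$ at the end. After this change $F'$ is a submersion. Apply Klartag's theorem to $g=F'-F'(0)$.

*Step 2 (one component of the decomposition).* Let $\nu$ be the law of $a+Qw$, where $F'(a)=F'(0)$. Expand $F(a+Qw)=\sum_kP_k(w)$ into homogeneous polynomials, and put $b_k=\mathbb E\|P_k(w)\|^2$. Different degrees are orthogonal, so
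$$\sum_{k\ge0}b_k=\int\|F\|^2d\nu,\qquad\sum_{k\ge1}b_k=\int\|F-F(a)\|^2d\nu\ge\int\|F'-F'(0)\|^2d\nu .$$

Let $\mathcal A=\{x\ge0:\ M-s+sx/r>t\}$ and $\pi_k=\mathbb P(\Gamma_{r+k}\in\mathcal A)$. The indicator of $\mathcal A$ is nondecreasing, so $\pi_0\le\pi_1\le\cdots$.

The event $\{|w|^2\in\mathcal A\}$ is invariant under $w\mapsto e^{i\vartheta}w$, so different degrees remain orthogonal on it. Moreover, $|w|^2$ has the law of $\Gamma_r$ and is independent of $w/|w|$. Weighting by $\|P_k(w)\|^2$ therefore turns its law into that of $\Gamma_{r+k}$. Hence
$$\begin{aligned}
\int(\|F\|^2-t)_+\,d\nu&\ge\mathbb E\Big[\big(\|F(a+Qw)\|^2-t\big)\mathbf 1_{\mathcal A}(|w|^2)\Big]=\sum_kb_k\pi_k-t\pi_0\\
&\ge\pi_0\Big(\int\|F\|^2d\nu-t\Big)+(\pi_1-\pi_0)\int\|F'-F'(0)\|^2d\nu .
\end{aligned}$$

*Step 3 (averaging).* The last expression is linear in $\nu$, and $\pi_0,\pi_1$ do not depend on $\nu$. Averaging over $\nu$ gives
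$$\mathbb E(\|F\|^2-t)_+\ge(M-t)\pi_0+s(\pi_1-\pi_0).$$
Since $\mathbb E[\Gamma_r\mathbf 1_{\mathcal A}(\Gamma_r)]=r\pi_1$, the right side equals $\mathbb E(M-s+s\Gamma_r/r-t)_+$. $\square$

**Lemma 9.** *Let $F$ be holomorphic with $\mathbb E\|F\|^2=1$, and put $\rho=\mathbb EFF^\dagger$. Let $\tau$ be a unit exponential independent of $F$ and $X_\rho$. Then*
$$\tau\|F\|^2\ \succeq\ \tau X_\rho .$$
*Consequently $\mathbb Eh(\|F\|^2)\ge J(\rho)$. Also $\mathbb E\|F\|^{2\beta}\ge\mathbb EX_\rho^\beta$ for $\beta>1$, and the reverse inequality holds for $0<\beta<1$.*

*Proof.* *Step 1 (choice of basis).* Choose an orthonormal basis such that $\mathbb EF\in\mathbb Ce_1$ and the compression of $\rho$ to $e_1^\perp$ is diagonal, with entries $\mu_2\ge\dots\ge\mu_N$. Then, for $i,j\ge2$,
$$\mathbb EF_i=0,\qquad\mathbb EF_i\bar F_j=\mu_i\delta_{ij},\qquad\mu_i\ge\lambda_i.\tag{11}$$
The last inequality is Cauchy's interlacing theorem.

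*Step 2 (random projection).* Let $\zeta,\xi_2,\dots,\xi_N$ be new independent variables with law $\gamma_1$, and put
$$f=\zeta F_1+\sum_{i\ge2}\xi_iF_i.\tag{12}$$
We condition in two ways.

Given $z$, the variable $f$ is a circular Gaussian of variance $\|F\|^2$. So $|f|^2$ has the law of $\tau\|F\|^2$.

Given $\xi$, the variable $f$ is a holomorphic function of $(z,\zeta)$. Its mean is zero, because the factor $\zeta$ removes the mean of $F_1$. By (11), its second moment is
$$X^{(\mu)}=1+\sum_{i\ge2}\mu_i(|\xi_i|^2-1).$$
Apply Lemma 8 conditionally on $\xi$, with $r=1$ and $s=M=X^{(\mu)}$. Averaging over $\xi$ gives $\tau\|F\|^2\succeq\tau X^{(\mu)}$.

*Step 3 (monotonicity).* Let $\varphi$ be convex and Lipschitz on $\mathbb R$. Then $\mathbb E\varphi(X^{(\mu)})$ is convex in each $\mu_i$. By Jensen's inequality, it is smallest at $\mu_i=0$. It is therefore nondecreasing in each $\mu_i\ge0$.

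Since $X^{(\lambda)}$ has the law of $X_\rho$, (11) gives $X^{(\mu)}\succeq X_\rho$. Conditioning on $\tau$ gives $\tau X^{(\mu)}\succeq\tau X_\rho$.

*Step 4 (removing $\tau$).* For $Y\ge0$ independent of $\tau$ with $\mathbb EY=1$,
$$\mathbb Eh(\tau Y)=\mathbb Eh(\tau)+\mathbb Eh(Y),\qquad\mathbb E(\tau Y)^\beta=\mathbb E\tau^\beta\,\mathbb EY^\beta .$$
Apply the convex order to $h$ and to $x^\beta$ (or to $-x^\beta$ when $\beta<1$), and cancel the contribution of $\tau$. $\square$

**Lemma 10.** *Let the scalar $f$ be an $L^4$ limit of holomorphic polynomials, with $\mathbb Ef=0$. If $\mathbb E|f|^4=2(\mathbb E|f|^2)^2$, then $f$ is linear in the $z_j$.*

*Proof.* First let $f$ be any polynomial with $f(0)=0$, and put $v=\mathbb E|f|^2$. For multi-indices $a,b$, define
$$C_{ab}=\frac{\partial^{a+b}f(0)}{\sqrt{a!\,b!}}=\frac{\mathbb E[f\,\bar z^{a+b}]}{\sqrt{a!\,b!}} .$$
Parseval's identity for the complex Hermite expansion of $|f|^2$ reads
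$$\mathbb E|f|^4=\sum_{a,b}\frac{\big|\mathbb E[\partial^af\,\overline{\partial^bf}]\big|^2}{a!\,b!}=\|CC^\dagger\|_{\rm HS}^2 .$$
The $(0,0)$ entry of $CC^\dagger$ is $v$. The block with both indices nonzero is $cc^\dagger+C'C'^\dagger$, where $c=(C_{a0})_{a\neq0}$ satisfies $\|c\|^2=v$ and $C'=(C_{ab})_{a,b\ne0}$. Both summands are positive semidefinite, so
$$\mathbb E|f|^4\ge2v^2+\|C'C'^\dagger\|^2_{\rm HS}\ge2v^2+|C_{ab}|^4\qquad(a,b\ne0).$$
The inequality between the outer terms passes to $L^4$ limits. Under the hypothesis, every coefficient of $f$ of degree at least two therefore vanishes. $\square$

## D Proof of Theorems 1 and 3

**Setting.** Take $u=0$. Let the $z_j$ be the integrals of the Haar basis of $L^2[0,T]$ against the processes $Z_k$. Under $P_W$, they are independent with law $\gamma_1$. Dyadic increments of $Z$ are finite linear combinations of them. By Lemma 6, $\Psi_T$ is holomorphic, and is even an $L^4$ limit of polynomials.

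**Lemma 11.** *For every constant drift $c$, there is a random vector $F$, holomorphic under $P_c$, such that $dP_\theta/dP_c=\|F\|^2$ and $\mathbb E_{P_c}FF^\dagger=\rho_T$.*

*Proof.* Put $b_k=(c_{k,1}+ic_{k,2})/\sqrt2$ and
$$e_t=\exp\Big(\sum_kb_kZ_k(t)-\tfrac12|b|^2t\Big).$$
By Girsanov's theorem, $dP_c/dP_W=|e_T|^2$, and $Z'_k(t)=Z_k(t)-\bar b_kt$ are independent standard complex Brownian motions under $P_c$.

Let $F_t=\Psi_t/e_t$. Since $dZ_k\,dZ_l=0$, Itô's formula has no second-order terms, and
$$dF_t=\Big(G(t)+\tfrac12|b|^2+\sum_k\bar b_k(L_k-b_k)\Big)F_t\,dt+\sum_k(L_k-b_k)F_t\,dZ'_k .$$
This equation has the form (1), so $F=F_T$ is holomorphic in the coordinates of $Z'$ by Lemma 6. The two identities follow from (2). $\square$

**Proof of Theorem 1(a).** Lemmas 9 and 11 give $D_{\rm KL}[P_\theta\|P_c]\ge J(\rho_T)$ for every $c$. Restricting the record to $[0,t]$ cannot increase the divergence, so the same argument on $[0,t]$ gives $D_{\rm KL}[P_\theta\|P_c]\ge J(\rho_t)$. Minimizing over $c$ yields $R_{\rm DV}^{\rm het}\ge J(\rho_t)$.

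Finally, $\mathrm{KL_W}(u)\ge R_{\rm DV}(u)$ by definition, and $\overline R_{\rm DV}\ge R_{\rm DV}^{\rm het}$ by Theorem 2. $\square$

**Proof of Theorem 1(c).** Suppose that $\Psi_T$ has the stated form. The integral $\int g\,dZ$ is a circular Gaussian vector in $v^\perp$. Its covariance there has eigenvalues $\lambda_2,\dots,\lambda_N$. So $\|\Psi_T\|^2$ has the law of $X_{\rho_T}$, and equality holds.

Conversely, suppose that equality holds, and apply the proof of Lemma 9 to $F=\Psi_T$. Both inequalities in
$$\mathbb Eh(|f|^2)\ge\mathbb Eh(\tau X^{(\mu)})\ge\mathbb Eh(\tau X_{\rho_T})$$
must be equalities.

By (10), the first equality implies that, for almost every $\xi$, the variable $|f|^2$ is conditionally exponential. Its conditional second moment is then twice the square of its conditional mean. By Lemma 10, the function (12) is linear in $(z,\zeta)$ for almost every $\xi$. Hence $F_1$ is constant and $F_2,\dots,F_N$ are linear, that is, they are Wiener integrals against $Z$.

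The second equality gives $\mathbb Eh(X^{(\mu)})=\mathbb Eh(X_{\rho_T})$. By (10), these two variables have the same law. Comparing variances gives $\sum_{i\ge2}\mu_i^2=\sum_{i\ge2}\lambda_i^2$, so $\mu_i=\lambda_i$ by (11). Thus $|F_1|^2=\lambda_1$. $\square$

**Proof of Theorem 3.** Take $F$ from Lemma 11. We have $D_\beta[P_\theta\|P_c]=(\beta-1)^{-1}\log\mathbb E\|F\|^{2\beta}$, so part (a) follows from Lemma 9.

For part (b), use the basis of (11). Apply Lemma 8 with $F'=(F_2,\dots,F_{r+1})$ and $s=\lambda_2+\dots+\lambda_{r+1}$. This gives
$$\mathrm{TV}=\mathbb E(\|F\|^2-1)_+\ge s\,\mathbb E(\Gamma_r/r-1)_+=s\big[\mathbb P(\Gamma_{r+1}>r)-\mathbb P(\Gamma_r>r)\big]=s\,\frac{r^re^{-r}}{r!}.$$
In the model of Section 5.1, the likelihood ratio has the law of $X_\rho$. This gives both equality statements. $\square$

## E Proof of the estimates (7) and Corollary 4

Let $X=1+\sum_i\mu_i(\tau_i-1)$, where $0\le\mu_i\le\frac12$ and $\sum_i\mu_i\le1$. Put $S=\sum_i\mu_i^2$. This covers $X_\rho$, since $\lambda_2\le\frac12$.

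**Lower bound.** The Gibbs variational inequality states that $\mathbb Eh(X)\ge\mathbb E[Xq]-\log\mathbb Ee^q$. Take $q=\sum_i\mu_i\tau_i/(1+\mu_i)$. Since $\mathbb E[X\tau_i]=1+\mu_i$,
$$\mathbb Eh(X)\ge\sum_i\big[\mu_i-\log(1+\mu_i)\big]\ge\sum_i\Big(\frac{\mu_i^2}2-\frac{\mu_i^3}3\Big)\ge\Big(\frac12-\frac{\max_i\mu_i}3\Big)S\ge\frac S3.\tag{13}$$

**Upper bound.** Put $y=X-1$. The inequality $\log(1+y)\le y$ gives $\mathbb Eh(X)\le S$. The inequality $\log(1+y)\le y-y^2/2+y^3/3$ gives
$$h(X)\le y+\frac{y^2}2-\frac{y^3}6+\frac{y^4}3 .$$
Here $\mathbb Ey^3=2\sum\mu_i^3\ge0$ and $\mathbb Ey^4=3S^2+6\sum\mu_i^4\le9S^2$. This proves (7).

**Proof of part (a).** Theorem 1(a) and (7) give $S\le3R$. By the Cauchy–Schwarz inequality, $(1-\lambda_1)^2\le(N-1)S$. $\square$

**Proof of part (b).** Let $V=V(T,0)$ be the propagator of $G$. The click probability is $p=1-\|V\psi_0\|^2$. Since $\mathbb E\Psi_T=V\psi_0$, we have $p=\mathbb E\|\Psi_T-\mathbb E\Psi_T\|^2$.

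Under heterodyne detection, Lemma 8 with $r=N$ gives $\|\Psi_T\|^2\succeq1-p+p\Gamma_N/N$. Apply (13) with $N$ weights equal to $p/N$. Together with Theorem 2, this gives $D\ge\mathrm{KL_W^{het}}\ge p^2/(3N)$. $\square$

**Proof of part (c).** Write $V=U|V|$ with $U$ unitary. Then $0\le|V|\le\mathbb 1$. Averaging part (b) over the basis and using concavity of the square root gives
$$1-\frac{\mathrm{tr}|V|^2}N\le\sqrt{3ND_{\rm av}} .$$
The channel is the sum of $\rho\mapsto V\rho V^\dagger$ and a completely positive map. Its entanglement fidelity with $U$ is therefore at least
$$\Big(\frac{\mathrm{tr}|V|}N\Big)^2\ge\Big(\frac{\mathrm{tr}|V|^2}N\Big)^2\ge1-2\sqrt{3ND_{\rm av}} .\qquad\square$$

## F Proof of Proposition 5

The level $|0\rangle$ is uncoupled. Hence $\Psi_T=(|0\rangle+\Psi_T^{\rm at})/\sqrt2$, where $\Psi^{\rm at}$ solves (1) for the two-level atom started in $|g\rangle$. By convexity of $h$, we have $\mathrm{KL_W}\le\frac12\mathrm{KL_W^{at}}$.

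**The penalty.** For the normalized conditional state of the atom, put
$$x=\langle L+L^\dagger\rangle,\qquad n=\langle L^\dagger L\rangle,\qquad y=\big\langle i[L+L^\dagger,L^\dagger L]\big\rangle .$$
Then $x$ is the record drift, $x^2\le\min\{1,4n\}$, and $|y|\le2\sqrt n$. Under the physical measure of the atom, Itô's formula gives
$$dx=-\tfrac12x\,dt+(2n-x^2)\,dW,\qquad dn=(\Omega y-n)\,dt-nx\,dW,$$
with $x(0)=n(0)=0$. Consequently,
$$\frac d{dt}\mathbb En^2=\mathbb E\big[2\Omega ny-2n^2+n^2x^2\big]\le4\Omega\,(\mathbb En^2)^{3/4}-\mathbb En^2 .$$
The right side is negative when $\mathbb En^2>(4\Omega)^4$. So $\mathbb En^2\le(4\Omega)^4$ at all times.

Since $|2n-x^2|\le2n$, we also have
$$\frac d{dt}\mathbb Ex^2\le-\mathbb Ex^2+4\,\mathbb En^2,$$
and therefore $\mathbb Ex^2\le1024\,\Omega^4$. Girsanov's formula now gives
$$\mathrm{KL_W}\le\frac14\int_0^T\mathbb Ex^2\,dt\le256\,\Omega .$$

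**The final state.** The coherence between $|0\rangle$ and the atom is $\frac12e^{GT}|g\rangle$. For $\Omega<\frac14$, the eigenvalues of $G$ on the atom are
$$-\tfrac14\pm\sqrt{\tfrac1{16}-\Omega^2}\ \le\ -2\Omega^2 .$$
The eigenvectors tend to $|g\rangle$ and $|e\rangle$ as $\Omega\to0$. The coherence is therefore $O(e^{-2/\Omega})$.

The population of $|0\rangle$ is exactly $\frac12$, and that of $|e\rangle$ is $\frac12\mathbb En\le8\Omega^2$. Hence $\rho_T\to\frac12(|0\rangle\langle0|+|g\rangle\langle g|)$. $\square$
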